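\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\Gs}{\Gamma^\star}
\newcommand{\hatm}{\widehat{m}}

\title{Leveraging random rounding for an elementary analysis\\ of low-rank treatment effect estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments with many generated treatments become tractable when the matrix of treatment effects has low rank. The main theorem of \citet{shi2025} bounds the error of a penalized least squares estimator of this matrix, with failure probability $\exp(-cd\log d)$, where $d$ counts treatments and user types. Existing analyses of this estimator combine matrix concentration with empirical process theory. Here we give a self-contained proof that needs neither. We round the error matrix at random to a sum of rank-one integer matrices, clip the result, and apply one scalar Chernoff bound. The argument replaces a step of the original proof that fails at the stated confidence level. It also covers approximately low-rank signals and removes the logarithm from the rate at every sample size.
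\end{abstract}

\section{Introduction}

Generative models can produce more treatment variants than an experiment can test one at a time. \citet{shi2025} respond by modeling the effect of a treatment on a user as an inner product of two $r$-dimensional representations. With $d_1$ treatments and $d_2$ user types, the effects form a matrix of rank at most $r$, and each of the $n$ experimental units reveals one noisy entry. Their main theorem (Theorem 4.2 there) bounds the mean squared error by a multiple of $rd\log d/n$, where $d=d_1+d_2$, plus a term for the estimated baseline outcome.

The standard route to such a bound has two substantial parts: (i) an operator norm bound for a sparse noise matrix, and (ii) a restricted strong convexity property of the sampling operator. Each relies on its own machinery. Moreover, the bound in (i) is false at the confidence level that the theorem claims, because a single large noise value can violate it.

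In this paper, we replace both parts by a count of integer vectors. Our contributions are:
\begin{enumerate}
\item One inequality that controls noise and curvature together. Its proof uses the singular value decomposition, a fourth moment of random signs, and Markov's inequality.
\item A short deduction of the theorem of \citet{shi2025}, with sub-exponential noise, an arbitrary fitted baseline, and the stated failure probability.
\item Extensions that need no further probabilistic argument: the rate $rd/n$, approximately low-rank signals, and general kernel penalties.
\end{enumerate}

\section{Related Work and Background}

Three lines of research are relevant.

\textbf{Noisy matrix completion.}
The proof of \citet{shi2025} follows \citet{negahban2012}. It derives a cone inequality, splits into four cases, and peels, importing two discretization lemmas and an operator norm bound. The corollary from which the last bound is taken has failure probability $c\exp(-c'\log d)$ only. The simplest earlier route we know is that of \citet{klopp2014}; see also \citet[Chapter 10]{wainwright2019}. It uses symmetrization, the contraction principle, concentration for suprema of empirical processes, peeling, and a matrix Bernstein inequality. Klopp's failure probability is $3/d$. Our proof uses none of these five tools.

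\textbf{Sharp rates.}
\citet{koltchinskii2011} proved a minimax lower bound of order $rd/n$, and \citet{klopp2015} attained the corresponding rate under Bernoulli sampling. For sampling with replacement, \citet{liu2024} removed the logarithm using sharp matrix concentration inequalities. Their result for least squares assumes sub-Gaussian noise and a lower bound on $n$, and has failure probability $2/d$. Unlike ours, it allows nonuniform sampling.

\textbf{Sampling and rounding.}
Approximating a point of a convex hull by an average of random atoms is Maurey's method \citep{pisier1981}. The closest precedent for our argument is the analysis of $\ell_1$ penalties by \citet{huang2008} and \citet{klusowski2016}, who combine that method with truncation and covers of varying size. \citet{oliveira2016} uses it to prove restricted eigenvalue bounds. Lattice rounding appears in spectral estimates of \citet{feige2005}, following Kahn and Szemer\'edi, and \citet{livshyts2021} uses it to avoid operator norms. Projecting two factors on a common random vector is familiar from semidefinite rounding \citep{alon2006}. Offsetting the noise by the quadratic term is as in \citet{liang2015}, and our use of Mirsky's inequality follows \citet{oymak2011}. The ingredient we have not seen elsewhere is a bound on the entrywise rounding variance that is itself one of the atoms. This lets the same union bound pay for the clipping error.

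\section{Problem description}

\subsection{Setup}\label{sec:setup}

\paragraph{Notation.}
We view $F\in\R^{d_1\times d_2}$ as a function on the cells $[d_1]\times[d_2]$. Squares, absolute values, minima and inequalities of such matrices are entrywise, and $\|F\|_\infty$ is the largest absolute entry. We write $PF$ for the average of the entries. Let $s_1(F)\ge s_2(F)\ge\cdots$ be the singular values of $F/\sqrt{d_1d_2}$. The normalized squared Frobenius norm and nuclear norm are then
\[
PF^2=\frac{\|F\|_F^2}{d_1d_2}=\sum_l s_l(F)^2,
\qquad
N(F)=\frac{\|F\|_*}{\sqrt{d_1d_2}}=\sum_l s_l(F).
\]

\paragraph{Estimation problem.}
We work in the fixed-basis model of \citet{shi2025}. Unit $i$ occupies a uniformly random cell $\omega_i$, which specifies its treatment $z_i$ and covariate $x_i$. Its outcome is
\[
y_i=m(x_i)+\Gs(\omega_i)+\epsilon_i,\qquad \|\Gs\|_\infty\le\alpha^\star .
\]
The pairs $(\omega_i,\epsilon_i)$ are i.i.d., and the noise is centered and sub-exponential:
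\[
\E(\epsilon_i\mid\omega_i)=0,\qquad \E(e^{|\epsilon_i|/\sigma}\mid\omega_i)\le 2 .
\]
Put $K=\max\{\sigma,2\alpha^\star\}$. We write $P_n$ for sample averages, so that $P_n(\epsilon F)=n^{-1}\sum_i\epsilon_iF(\omega_i)$. The fitted baseline $\hatm$ is arbitrary and may use the same data. Its error is
\[
\delta_n=\Big[\frac1n\sum_{i=1}^n\{\hatm(x_i)-m(x_i)\}^2\Big]^{1/2}.
\]

\paragraph{Estimator.}
The objective is
\[
L(\Gamma)=\frac1{2n}\sum_{i=1}^n\{y_i-\hatm(x_i)-\Gamma(\omega_i)\}^2+\lambda_nN(\Gamma).
\]
The penalty has the scaling of \citet{negahban2012}, which the proof of \citet{shi2025} implicitly adopts. We allow any estimator satisfying
\begin{equation}\label{eq:est}
L(\hG)\le L(\Gs),\qquad \|\hG-\Gs\|_\infty\le2\alpha^\star .
\end{equation}
This includes every minimizer of $L$ over $\|\Gamma\|_\infty\le\alpha^\star$, with or without a rank constraint that $\Gs$ satisfies. The conditions in \eqref{eq:est} are the two properties of $\hG$ used in the original proof, in its Step 1 and Case 2.1. The original statement leaves the second one implicit. Appendix~\ref{app:example} shows that the theorem is false without it.

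\subsection{Warmup: finitely many candidates}

Let $\Delta=\hG-\Gs$ and $b_i=m(x_i)-\hatm(x_i)$. Expanding the squares in $L(\hG)\le L(\Gs)$ gives
\[
\tfrac12P_n\Delta^2\le P_n(\epsilon\Delta)+P_n(b\Delta)+\lambda_n\{N(\Gs)-N(\hG)\}.
\]
Since $b\Delta\le b^2+\Delta^2/4$, it follows that
\begin{equation}\label{eq:basic}
P_n(\Delta^2-4\epsilon\Delta)\le4\delta_n^2+4\lambda_n\{N(\Gs)-N(\hG)\}.
\end{equation}
For a fixed bounded $\Delta$, the left side is an average of i.i.d.\ variables with mean $P\Delta^2$. If $\Delta$ ranged over a finite set $\cF$, Chernoff's method would bound it below by $\frac12P\Delta^2-O(n^{-1}\log|\cF|)$. The task is therefore to reduce to finite sets.

\section{Learning guarantees from random rounding}

Section~\ref{sec:uniform} presents the only probabilistic estimate we need. Section~\ref{sec:analysis} states the resulting error bound. Complete proofs are in Appendix~\ref{app:proofs}.

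\subsection{One inequality for noise and curvature}\label{sec:uniform}

\begin{proposition}\label{prop:key}
Fix $\tau\ge\sqrt{d/n}$. With probability at least $1-e^{-n\tau^2}$, every matrix $\Delta$ with $\|\Delta\|_\infty\le K$ satisfies
\[
\tfrac12P\Delta^2\le P_n(\Delta^2-4\epsilon\Delta)+3000\,K\tau\{N(\Delta)+K\tau\}.
\]
\end{proposition}

\textit{Idea of the proof.}
Take $K=1$. We write $\Delta$ as the mean of $\tau(R_1+\dots+R_t)$, where $t\approx N(\Delta)/\tau$ and the summands are independent draws from a fixed set of at most $12^d$ integer matrices. A union bound over such sums costs $O(td/n)$, and their average variance is $O(t\tau^2)$. Both are $O(\tau N(\Delta)+\tau^2)$.

\textit{Role of clipping.}
The sums can have large entries, so we clip them before taking exponential moments. The resulting bias at each cell is at most a constant times the variance there. We must bound this bias on the sampled cells, although $\Delta$ may depend on the sample. This is possible because the variance is dominated by a multiple of one more matrix from the same finite set.

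\subsection{Theoretical analysis for fixed bases}\label{sec:analysis}

Combining Proposition~\ref{prop:key} with \eqref{eq:basic} gives the main theorem.

\begin{theorem}[Theorem 4.2 of \citealp{shi2025}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\Gs$ have rank at most $r$, where $r\ge1$. Fix any $c>0$ and suppose that
\[
\lambda_n\ge c\max\Big\{\delta_n,\sqrt{\frac{d\log d}{n}}\Big\}.
\]
Then, with probability greater than $1-c_1\exp(-c_2d\log d)$, every $\hG$ satisfying \eqref{eq:est} obeys
\[
\frac1{d_1d_2}\|\hG-\Gs\|_F^2\le C\lambda_n^2r .
\]
The positive constants $C,c_1,c_2$ depend only on $c$ and $K$.
\end{theorem}

Theorem~\ref{thm:main} places no condition on $n$ or on the ratio $d_1/d_2$, and $\lambda_n$ may depend on the data. The proof gives more. By Theorem~\ref{thm:general}, the choice $\lambda_n=750K\sqrt{d/n}$ yields
\[
\frac1{d_1d_2}\|\hG-\Gs\|_F^2\le16\delta_n^2+C'K^2\frac{rd}{n}
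\]
with probability at least $1-e^{-d}$, for a numerical constant $C'$. Thus the logarithm is unnecessary, the baseline error is not multiplied by $r$, and the penalty can be chosen without knowing $\delta_n$.

\section{Conclusion}

\textit{Summary.}
The error bound for low-rank treatment effects follows from rounding, clipping, and a scalar Chernoff bound. Since the noise is tested only against bounded matrices, a single outlier has little influence, and the failure probability is exponentially small.

\textit{Limitations and future directions.}
First, the numerical constants are not optimized and should not guide tuning. Second, we treat uniform sampling on fixed bases, as the original theorem does. Third, for the nonconvex factorized program, we do not show that alternating minimization reaches a point satisfying \eqref{eq:est}.

\appendix

\section{Additional results}

Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

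\subsection{Why the entrywise bound is needed}\label{app:example}

Take $d_1=d_2=p$, $n=p^2$, $\Gs=0$ and $\hatm=m$. Let the noise be independent of the cells, with density $e^{-|x|}/2$. Let $\lambda_n\asymp\sqrt{d\log d/n}$, with $p$ large enough that $\lambda_n\le1/2$. Consider the three independent events
\[
4p\le\epsilon_1\le5p,\qquad \sum_{i\ge2}\epsilon_i^2\le4n,\qquad \omega_i\ne\omega_1\ \text{for all } i\ge2 .
\]
Their probabilities are at least $0.3e^{-4p}$, $1/2$ and $1/e$. All three therefore occur with probability at least $e^{-2d}/20$, which eventually exceeds $c_1\exp(-c_2d\log d)$ for any fixed $c_1,c_2>0$. When they occur, the following hold.

\textit{The unconstrained estimator fails.}
The matrix with entry $\epsilon_1$ at $\omega_1$ and zeros elsewhere has objective at most $2+5\lambda_n\le9/2$. So a minimizer of $L$ over all matrices, or over those of rank at most $r$, has $\{\epsilon_1-\hG(\omega_1)\}^2\le9p^2$. Hence $\hG(\omega_1)\ge p$ and $P\hG^2\ge1$, although $\lambda_n^2r\to0$ for fixed $r$.

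\textit{The operator norm bound fails.}
Let $E_i$ be the indicator matrix of the cell $\omega_i$. The rescaled noise matrix $(p/n)\sum_i\epsilon_iE_i$ has an entry $\epsilon_1/p\ge4$. The original proof needs its operator norm to be at most $\lambda_n/2$.

\textit{The constrained estimator is nonzero.}
Moving the entry at $\omega_1$ of the zero matrix to a small $\gamma>0$ changes $L$ by $(\gamma^2-2\gamma\epsilon_1)/(2p^2)+\lambda_n\gamma/p<0$. So no error bound that vanishes with the size of $\Gs$ can hold at this confidence level.

\subsection{General kernel penalties}

The double kernel program of \citet{shi2025} minimizes
\begin{equation}\label{eq:kernel}
\frac1{2n}\sum_{i=1}^n\Big\{y_i-\hatm(x_i)-\sum_{l=1}^rg_l(z_i)h_l(x_i)\Big\}^2+\lambda_n\sum_{l=1}^r\big(\|g_l\|_{\cK_g}^2+\|h_l\|_{\cK_h}^2\big).
\end{equation}
Let $G_g\in\R^{d_1\times d_1}$ and $G_h\in\R^{d_2\times d_2}$ be the Gram matrices of the two kernels on the bases. For $G_g=d_1I$ and $G_h=d_2I$, this amounts to minimizing $L$, with $\lambda_n$ doubled, over matrices of rank at most $r$. The original proof treats only the nuclear norm penalty, but Proposition~\ref{prop:key} also handles other kernels.

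\begin{proposition}\label{prop:kernel}
Suppose the nonzero eigenvalues of $G_g/d_1$ and $G_h/d_2$ are at least $\kappa>0$. Let $\Gs$ have rank at most $r$, with columns in the range of $G_g$ and rows in the range of $G_h$. Let $\hG$ be the matrix fitted by minimizing \eqref{eq:kernel} subject to $\|\hG\|_\infty\le\alpha^\star$. On the event of Proposition~\ref{prop:key},
\[
P(\hG-\Gs)^2\le16\delta_n^2+12000K^2\tau^2+8r\,(3000K\tau+8\lambda_n/\kappa)^2 .
\]
\end{proposition}

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:key}}

\begin{proof}
Dividing $\Delta$ and the noise by $K$, we may assume that $K=1$, and so $\E(e^{|\epsilon|}\mid\omega)\le2$. We write $\E'$ for expectation over the auxiliary randomness introduced below, with the data held fixed. Define
\[
\cD=\{uv^\top:\ u\in\Z^{d_1},\ v\in\Z^{d_2},\ \|u\|_1\le2d_1,\ \|v\|_1\le2d_2\}.
\]
The number of choices for $u$ is at most $\sum_{u\in\Z^{d_1}}2^{2d_1-\|u\|_1}=12^{d_1}$, and likewise for $v$. Hence $|\cD|\le12^d$. Also, $P|D|\le4$ for every $D\in\cD$.

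\medskip
\textbf{Step 1. Rounding.}
We claim that if $N(M)\le1$, there are a random $R\in\cD$ and a nonrandom $B\in\cD$ with
\begin{equation}\label{eq:round}
\E'R=M,\qquad \E'R^2\le4B .
\end{equation}
By the singular value decomposition, $M=UV^\top$, where $U$ has orthogonal columns of squared lengths $d_1s_l(M)$ and $V$ has orthogonal columns of squared lengths $d_2s_l(M)$. Let $\eta$ be a vector of independent uniform signs. Given $\eta$, round each coordinate of $U\eta$ and $V\eta$ independently to one of its two neighboring integers, preserving its mean. Each coordinate moves by at most $1$, with variance at most $1/4$. Call the results $u$ and $v$, and put $R=uv^\top$.

Then $\E'R=\E'(U\eta\eta^\top V^\top)=M$. Orthogonality gives $\|U\eta\|_2^2=\|U\|_F^2\le d_1$, so $\|u\|_1\le\sqrt{d_1}\|U\eta\|_2+d_1\le2d_1$. The same argument applies to $v$, so $R\in\cD$.

Let $U_j$ and $V_k$ denote rows, and set
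\[
a_j=\lfloor\|U_j\|_2^2\rfloor+1,\qquad a'_k=\lfloor\|V_k\|_2^2\rfloor+1,\qquad B_{jk}=a_ja'_k .
\]
Since $\sum_ja_j\le2d_1$ and $\sum_ka'_k\le2d_2$, we have $B\in\cD$. Expanding in the signs,
\[
\E'\{(U\eta)_j^2(V\eta)_k^2\}\le\|U_j\|_2^2\|V_k\|_2^2+2\langle U_j,V_k\rangle^2\le3a_ja'_k .
\]
As $a_j,a'_k\ge1$, we obtain
\[
\E'R_{jk}^2\le\E'\big[\{(U\eta)_j^2+\tfrac14\}\{(V\eta)_k^2+\tfrac14\}\big]\le3a_ja'_k+\tfrac14(a_j+a'_k)+\tfrac1{16}\le4B_{jk},
\]
which proves \eqref{eq:round}.

\medskip
\textbf{Step 2. Clipping.}
Let $\operatorname{clip}$ denote entrywise projection onto $[-2,2]$. For each integer $t\ge1$, let $\cF_t$ consist of the pairs $(A,W)$ of the form
\[
A=\operatorname{clip}\{\tau(D_1+\dots+D_t)\},\qquad W=\min\{4,\,6t\tau^2|D_0|\},\qquad D_0,\dots,D_t\in\cD .
\]
These sets do not depend on the data. They satisfy $|\cF_t|\le12^{2td}\le e^{5td}$, and each pair has $PW\le24t\tau^2$.

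We claim that if $\|\Delta\|_\infty\le1$ and $N(\Delta)\le t\tau$, there is a random pair $(A,W)\in\cF_t$, with $W$ nonrandom, such that
\begin{equation}\label{eq:clip}
|\E'A-\Delta|\le W,\qquad|\E'A^2-\Delta^2|\le W .
\end{equation}
Apply Step 1 to $M=\Delta/(t\tau)$, take independent copies $R_1,\dots,R_t$, and put $X=\tau(R_1+\dots+R_t)$. Then $\E'X=\Delta$, and the entrywise variance $S=\E'(X-\Delta)^2$ is at most $4t\tau^2B$. Take $A=\operatorname{clip}(X)$ and $D_0=B$. Since $|\Delta|\le1$,
\[
|A-\Delta|\le|X-\Delta|,\qquad|A-X|\le(|X-\Delta|-1)_+\le\tfrac14(X-\Delta)^2 .
\]
The second inequality gives $|\E'A-\Delta|\le S/4$. Together with the first, this gives
\[
|\E'A^2-\Delta^2|\le\E'(A-\Delta)^2+2|\E'A-\Delta|\le\tfrac32S\le6t\tau^2B .
\]
Both left sides in \eqref{eq:clip} are also at most $4$, because $|A|\le2$ and $|\Delta|\le1$. This proves \eqref{eq:clip}.

\medskip
\textbf{Step 3. A scalar Chernoff bound.}
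Fix $(A,W)\in\cF_t$. For one observation $(\omega,\epsilon)$, with $A$ and $W$ evaluated at $\omega$, put
\[
\xi_{A,W}=4\epsilon A-A^2+(1+4|\epsilon|)W,\qquad \zeta=1+|\epsilon| .
\]
Abbreviate $\xi=\xi_{A,W}$. Jensen's inequality gives $\E(|\epsilon|\mid\omega)\le\log2$, so $\E\xi\le-PA^2+4PW$. From $|\xi|\le4\zeta(|A|+W)$, $|A|\le2$ and $0\le W\le4$, we get
\[
|\xi|\le24\zeta,\qquad\xi^2\le32\zeta^2(A^2+4W).
\]
Moreover $\zeta^2e^{\zeta/2}\le16e^{\zeta-2}$, so $\E(\zeta^2e^{\zeta/2}\mid\omega)\le32/e<12$. Let $\theta=1/384$, so that $\theta|\xi|\le\zeta/2$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ yields
\[
\E e^{\theta\xi}\le1+\theta(-PA^2+4PW)+192\,\theta^2(PA^2+4PW)\le\exp\{\theta(6PW-\tfrac12PA^2)\}.
\]
By independence and Markov's inequality, the bound
\begin{equation}\label{eq:chernoff}
\tfrac12PA^2+P_n\xi_{A,W}\le6PW+7t\tau^2/\theta
\end{equation}
fails with probability at most $e^{-7tn\tau^2}$. Since $n\tau^2\ge d\ge2$, the probability that it fails for some $t$ and some pair in $\cF_t$ is at most
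\[
\sum_{t\ge1}e^{5td-7tn\tau^2}\le\sum_{t\ge1}e^{-2tn\tau^2}\le e^{-n\tau^2}.
\]

\medskip
\textbf{Step 4. Averaging.}
Suppose \eqref{eq:chernoff} holds for all $t$ and all pairs. Given $\Delta$ with $\|\Delta\|_\infty\le1$, let $t=\lfloor N(\Delta)/\tau\rfloor+1$ and take $(A,W)$ from Step 2. By \eqref{eq:clip} and then \eqref{eq:chernoff},
\begin{align*}
\tfrac12P\Delta^2+P_n(4\epsilon\Delta-\Delta^2)
&\le\E'\big(\tfrac12PA^2+P_n\xi_{A,W}\big)+\tfrac12PW\\
&\le\tfrac{13}2PW+2688\,t\tau^2\le3000\,t\tau^2 .
\end{align*}
Finally, $t\tau\le N(\Delta)+\tau$.
\end{proof}

\subsection{A more general version of Theorem~\ref{thm:main}, and its proof}

The following bound makes no assumption on the rank.

\begin{theorem}\label{thm:general}
Fix $\tau\ge\sqrt{d/n}$. With probability at least $1-e^{-n\tau^2}$, simultaneously for all $\hatm$, all $\lambda_n\ge750K\tau$ and all $\hG$ satisfying \eqref{eq:est},
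\[
\frac1{d_1d_2}\|\hG-\Gs\|_F^2\le16\delta_n^2+\lambda_n^2+256\sum_l\min\{\lambda_n^2,\ \lambda_ns_l(\Gs)\}.
\]
\end{theorem}

\begin{proof}
Write $\Delta=\hG-\Gs$, $s_l=s_l(\Delta)$ and $s_l^\star=s_l(\Gs)$. We have $3000K\tau\le4\lambda_n$ and $3000K^2\tau^2\le\lambda_n^2/4$. On the event of Proposition~\ref{prop:key}, inequality \eqref{eq:basic} therefore gives
\[
\tfrac12P\Delta^2\le4\delta_n^2+\tfrac14\lambda_n^2+4\lambda_n\{N(\Delta)+N(\Gs)-N(\hG)\}.
\]
The inequality of \citet{mirsky1960} states that $\sum_l|s_l(F)-s_l(G)|\le N(F-G)$ for all $F,G$.\footnote{Here is the standard proof. For symmetric $S,T$, split $S-T=H_+-H_-$ into its positive and negative parts. The matrix $Q=S+H_-=T+H_+$ dominates $S$ and $T$ in the semidefinite order. The ordered eigenvalues thus satisfy $|\mu_l(S)-\mu_l(T)|\le2\mu_l(Q)-\mu_l(S)-\mu_l(T)$, and the right sides sum to $\operatorname{tr}(H_++H_-)=\|S-T\|_*$. Apply this to $\big(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\big)$ and $\big(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\big)$.}
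With $F=\Delta$ and $G=-\Gs$, it bounds the term in braces by $2\sum_l\min\{s_l,s_l^\star\}$. Since $8\lambda_ns_l\le s_l^2/4+64\lambda_n^2$,
\[
8\lambda_n\min\{s_l,s_l^\star\}\le\tfrac14s_l^2+64\min\{\lambda_n^2,\lambda_ns_l^\star\}.
\]
Sum over $l$, move $\frac14\sum_ls_l^2=\frac14P\Delta^2$ to the left, and multiply by $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_2=\{c/(750K)\}^2$ and $\tau^2=c_2d\log d/n$, so that $\lambda_n\ge750K\tau$. If $c_2\log d\ge1$, Theorem~\ref{thm:general} applies with failure probability at most $\exp(-c_2d\log d)$. Its sum has at most $r$ nonzero terms, so the error is at most $(16/c^2+257)\lambda_n^2r$. Choose $c_1>1$ large enough that the probability claim is vacuous for the finitely many remaining values of $d$.
\end{proof}

\textit{Approximate low rank.}
Suppose $\sum_ls_l(\Gs)^q\le R_q$ for some $q\in(0,1]$. Since $\min\{\lambda_n^2,\lambda_ns\}\le\lambda_n^{2-q}s^q$, the same argument bounds the error by $C(\lambda_n^2+R_q\lambda_n^{2-q})$. This recovers the rate $R_q\lambda_n^{2-q}$ from the appendix of \citet{shi2025} whenever the effective rank $R_q\lambda_n^{-q}$ is at least one. The last part of Appendix~\ref{app:example} shows that some lower bound on $R_q$ is necessary.

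\subsection{Proof of Proposition~\ref{prop:kernel}}

\begin{proof}
Let $N_\cK(\Gamma)=\|G_g^{-1/2}\Gamma G_h^{-1/2}\|_*$, using pseudoinverses. This is a seminorm with $N_\cK\le N/\kappa$. The vector $f$ of values of a function $g$ on the bases lies in the range of $G_g$, and $\|g\|_{\cK_g}\ge\|G_g^{-1/2}f\|_2$. For every $f$ in that range, the minimum-norm interpolant attains equality. The same holds for $\cK_h$.

Also, $\|U\|_F^2+\|V\|_F^2\ge2\|UV^\top\|_*$, with equality for a balanced factorization obtained from the singular value decomposition. Hence the fitted functions have penalty at least $2\lambda_nN_\cK(\hG)$, while $\Gs$ has a feasible representation with penalty $2\lambda_nN_\cK(\Gs)$. With $\Delta=\hG-\Gs$, the derivation of \eqref{eq:basic} now gives
\[
P_n(\Delta^2-4\epsilon\Delta)\le4\delta_n^2+8\lambda_n\{N_\cK(\Gs)-N_\cK(\hG)\}\le4\delta_n^2+8\lambda_nN(\Delta)/\kappa .
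\]
Put $\beta=3000K\tau+8\lambda_n/\kappa$. Proposition~\ref{prop:key} yields $\frac12P\Delta^2\le4\delta_n^2+3000K^2\tau^2+\beta N(\Delta)$. Since $\Delta$ has rank at most $2r$,
\[
\beta N(\Delta)\le\beta\sqrt{2r\,P\Delta^2}\le\tfrac14P\Delta^2+2r\beta^2,
\]
and the claim follows by rearranging.
\end{proof}

\end{document}
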